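\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{theorem}

\newcommand{\R}{{\mathcal R}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\Lc}{{\mathcal L}}
\newcommand{\Eb}{{\mathbb E}}
\newcommand{\Rb}{{\mathbb R}}
\newcommand{\Zb}{{\mathbb Z}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theorembodyfont{\rmfamily}\newtheorem{remark}[theorem]{Remark}

\biboptions{sort&compress,square}

\begin{document}

\begin{frontmatter}

\title{Order of conditioning on two independent random parameters\\ and a jump inequality for two-parameter martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study conditional distributions of computable Bayes models whose parameter has two components.
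Assume that the components are independent under the prior or, more generally, that the prior has an \(L^p\) density, \(p>1\),
with respect to a product of computable measures.
We prove that at every Martin-L\"{o}f random parameter the conditional probabilities converge to one limit, however the bits of the two components are interleaved.
Conditioning on one whole component and then on the other gives the same limit, although the intermediate distribution may be non-computable.
Both statements fail for \(p=1\).
The proof rests on a new inequality in classical probability.
We show that L\'{e}pingle's \(L^2\) jump inequality holds for martingales with two commuting filtrations,
where jumps are counted along increasing paths that may depend on the whole sample point.
Finally, we derive the corresponding inequality for ergodic averages of two commuting transformations over rectangles.
\end{abstract}

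\begin{highlights}
\item L\'{e}pingle's \(L^2\) jump inequality holds for two commuting filtrations.
\item For two independent parameters, conditioning at ML-random points commutes.
\item For dependent parameters, iterated conditioning can diverge at an ML-random point.
\item An \(L^2\) jump inequality holds for two-parameter ergodic averages.
\end{highlights}

\end{frontmatter}

\section{Introduction}\label{secIntro}
A computable Bayes model is a computable joint distribution of a sample and a parameter.
In this paper samples and components of parameters are infinite binary sequences.
Takahashi \cite{tak08,tak23} proved that at every Martin-L\"{o}f random \cite{ml66} (ML-random) parameter,
the conditional probabilities given finite prefixes of the parameter converge.
The limit is called the {\it standard conditional distribution}.
His definition of conditional randomness and his consistency theorem for individual parameters are built on this version of conditional probability.

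A basic rule of Bayes statistics is that conditioning can be carried out in steps and in any order.
We ask whether the standard conditional distribution obeys this rule at individual random points.
Let the parameter be a pair \((y^\infty,z^\infty)\), e.g.~a parameter of interest and a nuisance parameter.
We consider two requirements.
(i) {\it The conditional probabilities given \(m\) bits of \(y^\infty\) and \(n\) bits of \(z^\infty\) converge as \(m\) and \(n\) tend to infinity in an arbitrary manner.}
(ii) {\it If we condition on \(y^\infty\), and then condition the resulting model on \(z^\infty\), we obtain the standard conditional distribution given the pair.}

Neither requirement follows from the one-parameter theorem.
That theorem covers each computable path \((m_i,n_i)\), whereas (i) concerns all paths, including those chosen with knowledge of the whole parameter.
In (ii), the model obtained after the first step need not be computable even with oracle \(y^\infty\) \cite{afr,bst}, so the theorem cannot be applied to it again.

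For independent components, (i) holds almost surely by the theorems of Jessen, Marcinkiewicz and Zygmund \cite{jmz} and Cairoli \cite{cairoli}.
Without independence even almost sure convergence can fail \cite{dp}.
To pass from almost all points to all ML-random points when no computable rate of convergence is available,
one bounds the number of fluctuations.
This is the method of V'yugin \cite{vyugin} for the ergodic theorem and of \cite{tak08,bst} for conditional probabilities.
For one filtration such bounds are Doob's upcrossing inequality and L\'{e}pingle's jump inequality \cite{lepingle,px,bourgain}.
For several parameters, fluctuation bounds are known along a nested sequence of rectangles that is fixed in advance \cite{jrw},
and oscillation inequalities are known relative to a fixed increasing sequence of indices \cite{msw}.
In these results the sequence cannot depend on the point.
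We know of no earlier bound on the number of jumps of a two-parameter martingale along a path that does depend on the point.

Theorem~\ref{thJump} gives such a bound for any two commuting filtrations.
The expected number of jumps larger than \(\eps\), along the worst path for each point, is at most a constant times \(\eps^{-2}\|f\|_2^2\).
This is the same order as for one filtration, and no computability is assumed.
From this inequality, Theorem~\ref{thMain} parts 1 and 2 establish (i) and (ii) at every ML-random parameter of a computable Bayes model,
provided that the prior has an \(L^p\) density, \(p>1\), with respect to (w.r.t.) a product of computable measures.
Independent components are a special case.
Theorem~\ref{thMain} part 4 shows that both requirements can fail when the density is only integrable.

Section~\ref{secMain} contains the definitions and the statements of these two theorems.
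Section~\ref{subsecJump} proves the jump inequality, and Section~\ref{subsecRandom} applies it to random parameters.
Section~\ref{secDiscuss} compares the result with the cases in which conditional distributions are computable,
extends the inequality to ergodic averages over rectangles, and lists the questions that remain.

\section{Main theorem}\label{secMain}
We use the notation of \cite{tak23}.
The sets of infinite and finite binary sequences are \(\Omega\) and \(S\), and \(\Delta(x)\) is the cylinder of \(x\in S\).
For \(y^\infty\in\Omega\), its prefix of length \(m\) is denoted by \(y^m\).
A {\it test} w.r.t.~a measure \(P\) is a sequence of uniformly effectively open sets \(U_k\) with \(P(U_k)\leq 2^{-k}\).
A point is ML-random if it lies outside \(\bigcap_k U_k\) for every test, and \(\R^P\) denotes the set of these points.

Set \(X=Y=Z=\Omega\), and let \(P\) be a probability measure on \(X\times Y\times Z\).
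We write \(P(x,y,z)\) for \(P(\Delta(x)\times\Delta(y)\times\Delta(z))\) and denote marginal distributions by subscripts.
The marginal \(P_{YZ}\) is the prior.
Let \(P(x\mid y,z):=P(x,y,z)/P_{YZ}(y,z)\) when the denominator is positive.

\begin{theorem}[Takahashi \cite{tak08}, Theorem 2.1 in \cite{tak23}]\label{thTak}
Let \(P'\) be a computable probability measure on \(X\times Y\) and \(y^\infty\in\R^{P'_Y}\).
Then \(\lim_m P'(x,y^m)/P'_Y(y^m)\) exists for all \(x\in S\) and defines a probability measure on \(X\).
\end{theorem}
Let \(P\) be computable and \((y^\infty,z^\infty)\in\R^{P_{YZ}}\). Then \(y^\infty\in\R^{P_Y}\).
Identifying \(\Omega^2\) with \(\Omega\) by alternating the bits, we obtain from Theorem~\ref{thTak} the standard conditional distributions
\[
P(x\mid y^\infty,z^\infty):=\lim_n P(x\mid y^n,z^n)\quad\text{and}\quad
P^{y^\infty}(x,z):=\lim_m \frac{P(x,y^m,z)}{P_Y(y^m)}.
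\]
The latter is a Bayes model on \(X\times Z\).
We write \(P^{y^\infty}(x\mid z):=P^{y^\infty}(x,z)/P^{y^\infty}_Z(z)\).

Next we define the numbers of jumps.
\begin{definition}\label{defJump}
Let \(M=(M_{m,n})\) be a double sequence of real numbers and \(\eps>0\).\\
1.~\(J^1_\eps(M)\) is the supremum of \(k\) such that there are \(m_1<m_1'\leq m_2<m_2'\leq\cdots\leq m_k<m_k'\) with
\[
\sup_n |M_{m_i',n}-M_{m_i,n}|>\eps\quad\text{for }i=1,\ldots,k.
\]
\(J^2_\eps(M)\) is defined by exchanging the roles of \(m\) and \(n\).\\
2.~\(J_\eps(M)\) is the supremum of \(k\) such that there are pairs of indices \(p_1\leq p_1'\leq p_2\leq\cdots\leq p_k\leq p_k'\),
ordered coordinatewise, with \(|M_{p_i'}-M_{p_i}|>\eps\) for \(i=1,\ldots,k\).
\end{definition}
If \(M\) is random, these numbers are computed separately at each point.
A step from \(p_i\) to \(p_i'\) is a horizontal step followed by a vertical step. Hence
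\begin{equation}\label{eqChain}
J_\eps(M)\leq J^1_{\eps/2}(M)+J^2_{\eps/2}(M).
\end{equation}

Let \((\F_m)_{m\geq0}\) and \((\G_n)_{n\geq0}\) be filtrations of a probability space, and set
\(E_m:=\Eb(\cdot\mid\F_m)\) and \(E'_n:=\Eb(\cdot\mid\G_n)\).
The filtrations {\it commute} if \(E_mE'_n=E'_nE_m\) for all \(m,n\).
For example, under a product measure on \(Y\times Z\), the filtrations generated by \((y^m,z^\infty)\) and by \((y^\infty,z^n)\) commute,
and \(E_mE'_n\) is the conditional expectation given \((y^m,z^n)\).

\begin{theorem}[Jump inequality]\label{thJump}
Assume that the two filtrations commute. Let \(f\in L^2\) be real valued and \(M_{m,n}:=E_mE'_nf\). Then for all \(\eps>0\) and \(i=1,2\),
\[
\Eb J^i_\eps(M)\leq 2^{22}\eps^{-2}\|f\|_2^2\quad\text{and}\quad \Eb J_\eps(M)\leq 2^{25}\eps^{-2}\|f\|_2^2.
\]
\end{theorem}
We make no attempt to optimize the constants.

\begin{definition}
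A prior \(P_{YZ}\) is of {\it class \(L^p\)} if there are computable probability measures \(Q_Y\) and \(Q_Z\)
such that \(P_{YZ}\) has a density in \(L^p(Q_Y\times Q_Z)\).
\end{definition}
The density is not required to be computable.
A computable prior with independent components is of class \(L^p\) for every \(p\).

\begin{theorem}[Main theorem]\label{thMain}\hfill\\
1.~Assume that \(P\) is computable and its prior is of class \(L^p\) for some \(p>1\).
Then for all \((y^\infty,z^\infty)\in\R^{P_{YZ}}\) and \(x\in S\),
\begin{equation}\label{eqDouble}
\lim_{\min(m,n)\to\infty}P(x\mid y^m,z^n)=P(x\mid y^\infty,z^\infty).
\end{equation}
2.~Under the same assumptions, \(P^{y^\infty}_Z(z^n)>0\) for all \(n\) and
\begin{equation}\label{eqIterated}
\lim_{n\to\infty}P^{y^\infty}(x\mid z^n)=P(x\mid y^\infty,z^\infty).
\end{equation}
The same holds when we condition on \(z^\infty\) first.\\
3.~Assume that \(P\) is computable and \(P_{YZ}=P_Y\times P_Z\). Fix \(x\in S\) and \(\eps>0\), and let \(M_{m,n}:=P(x\mid y^m,z^n)\).
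Then \(J_\eps(M)<\infty\) at every point of \(\R^{P_{YZ}}\), and
\[
\int J_\eps(M)\,dP_{YZ}\leq 2^{25}\eps^{-2}P_X(x).
\]
4.~There are a computable \(P\) with a prior of class \(L^1\), a point \((y^\infty,z^\infty)\in\R^{P_{YZ}}\), and \(x\in S\)
for which the limits on the left-hand sides of (\ref{eqDouble}) and (\ref{eqIterated}) do not exist.
\end{theorem}
We prove Theorem~\ref{thJump} after Proposition~\ref{propBilinear}, and Theorem~\ref{thMain} after Theorem~\ref{thCounter}.

\section{Two-parameter martingales and ML-randomness}\label{secProofs}
\subsection{The jump inequality}\label{subsecJump}
The usual proof for one filtration stops the martingale after each jump.
A path that depends on the whole point cannot be followed by stopping times, so we argue by duality.
A choice of jumps is encoded by an array, and the inequality is reduced to a bound for a bilinear form on arrays.
Up to a one-parameter error, each argument of this form can be replaced by a much smaller array of comparable variation.
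After two such replacements, the best constant is bounded by a fraction of itself plus terms of lower order.

In this subsection we fix an integer \(N\geq 1\) and two commuting filtrations, and write \(\langle u,v\rangle:=\Eb(uv)\).
Let \(u=(u_0,\ldots,u_{N+1})\) and \(v=(v_0,\ldots,v_{N+1})\) be sequences of bounded random variables whose first and last terms are zero.
They need not be adapted. Set
\begin{align*}
&g(u):=\sum_{m=1}^N (E_m-E_{m-1})u_m,\qquad \bar{v}_m:=\tfrac12E_m(v_m+v_{m+1}),\\
&[u,v]:=\sum_{m=0}^N\langle u_m-u_{m+1},\bar{v}_m\rangle,\qquad V(u):=\sum_{m=0}^N\Eb|u_m-u_{m+1}|.
\end{align*}
\begin{lemma}\label{lemParts}
We have
\begin{equation}\label{eqParts}
[u,v]+[v,u]=\langle g(u),g(v)\rangle.
\end{equation}
If \(|u_m|\leq1\) for all \(m\), then
\begin{equation}\label{eqScalar}
|[u,v]|\leq V(v)+\sqrt{2V(u)}\,\|g(v)\|_2.
\end{equation}
\end{lemma}
Proof)
By the orthogonality of martingale differences and \(u_0=u_{N+1}=0\),
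\[
\langle g(u),g(v)\rangle=\sum_{m=0}^N\big(\langle E_mu_m,E_mv_m\rangle-\langle E_mu_{m+1},E_mv_{m+1}\rangle\big).
\]
The identity \(ab-a'b'=\frac12(a-a')(b+b')+\frac12(b-b')(a+a')\) gives (\ref{eqParts}).
If \(|u_m|\leq 1\) for all \(m\), then \(|\bar{u}_m|\leq1\).
Thus \(|[v,u]|\leq V(v)\) and \(\|g(u)\|_2^2=2[u,u]\leq2V(u)\).
Now (\ref{eqScalar}) follows from (\ref{eqParts}) and the Cauchy--Schwarz inequality.
\qed

\begin{definition}
An {\it array} is a family \(\alpha=(\alpha_{m,n})\), \(0\leq m\leq N+1\), \(0\leq n\leq N\), of bounded nonnegative random variables
with \(\alpha_{0,n}=\alpha_{N+1,n}=0\). Its size and variation are
\[
|\alpha|:=\max_m\Big\|\sum_n\alpha_{m,n}\Big\|_\infty\quad\text{and}\quad
V(\alpha):=\sum_{m=0}^N\sum_{n=0}^N\Eb|\alpha_{m,n}-\alpha_{m+1,n}|.
\]
For arrays \(\alpha\) and \(\gamma\), set
\[
h^\alpha_m:=\sum_nE'_n\alpha_{m,n},\qquad g^\alpha:=g(h^\alpha),\qquad B(\alpha,\gamma):=[h^\alpha,h^\gamma].
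\]
\end{definition}
Note that \(V(h^\alpha)\leq V(\alpha)\). Since \(E'_n\) is self-adjoint,
\begin{equation}\label{eqB}
B(\alpha,\gamma)=\sum_{m=0}^N\sum_{n=0}^N\langle\alpha_{m,n}-\alpha_{m+1,n},\,E'_n\bar{h}^\gamma_m\rangle.
\end{equation}

The next lemma turns an array that is small in conditional mean into one that is small pointwise.
Its exponential weights are modeled on those of P.~W.~Jones \cite{jones}.
We need in addition that the construction is Lipschitz in \(L^1\).
\begin{lemma}\label{lemSpread}
Let \(\xi\) be an array and \(\kappa>0\). Assume that \(E'_j\sum_{n\geq j}\xi_{m,n}\leq\kappa\) for all \(m\) and \(j\).
Then there is an array \(\beta\) with \(h^\beta=h^\xi\), \(|\beta|\leq8\kappa\), and \(V(\beta)\leq16V(\xi)\).
\end{lemma}
Proof)
By scaling, assume that \(\kappa=1\).
Let \({\mathcal C}\) be the convex set of sequences \(c=(c_0,\ldots,c_N)\) such that \(c_n\geq0\) is \(\G_n\)-measurable and
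\(E'_j\sum_{n\geq j}c_n\leq1\) for all \(j\). In particular \(c_n\leq 1\). For \(c\in{\mathcal C}\), set
\[
t_n:=\sum_{i>n}c_i,\qquad w_n:=\frac{e^{-t_n}}{E'_ne^{-t_n}},\qquad \Phi_n(c):=c_nw_n.
\]
Then \(E'_nw_n=1\) and \(E'_n\Phi_n(c)=c_n\).
By Jensen's inequality, \(E'_ne^{-t_n}\geq e^{-1}\).
The intervals \([t_n,t_n+c_n]\) have disjoint interiors and length at most one. Therefore
\begin{equation}\label{eqPhiSum}
\sum_n\Phi_n(c)\leq e\sum_nc_ne^{-t_n}\leq e^2\sum_n\int_{t_n}^{t_n+c_n}e^{-s}ds\leq e^2.
\end{equation}

Let \(c\) move along a line segment in \({\mathcal C}\), and denote the derivative by a dot. Then
\[
\dot{\Phi}_n=\dot{c}_nw_n-\Phi_n\dot{t}_n+\Phi_nE'_n(w_n\dot{t}_n).
\]
The first term has \(L^1\) norm \(\Eb|\dot{c}_n|\). For the third term,
\[
\Eb\big(\Phi_nE'_n(w_n|\dot{t}_n|)\big)=\Eb\big(c_nE'_n(w_n|\dot{t}_n|)\big)=\Eb(\Phi_n|\dot{t}_n|).
\]
Since \(|\dot{t}_n|\leq\sum_i|\dot{c}_i|\), it follows from (\ref{eqPhiSum}) that
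\(\sum_n\Eb|\dot{\Phi}_n|\leq(1+2e^2)\sum_n\Eb|\dot{c}_n|\).
Integrating along the segment, we obtain
\[
\sum_n\Eb|\Phi_n(c)-\Phi_n(c')|\leq16\sum_n\Eb|c_n-c'_n|\quad\text{for all }c,c'\in{\mathcal C}.
\]
For each \(m\), the sequence \(c^{(m)}:=(E'_n\xi_{m,n})_n\) belongs to \({\mathcal C}\).
Set \(\beta_{m,n}:=\Phi_n(c^{(m)})\).
Since \(e^2<8\) and \(E'_n\) is a contraction of \(L^1\), the array \(\beta\) has the stated properties.
\qed

\begin{lemma}\label{lemReduce}
Let \(|\alpha|\leq1\), \(|\gamma|\leq1\), and \(L>0\).
Then there is an array \(\beta\) with \(|\beta|\leq16/L\) and \(V(\beta)\leq32V(\alpha)\) such that
\[
|B(\alpha,\gamma)-B(\beta,\gamma)|\leq LV(\alpha)+V(\gamma)+\sqrt{2V(\alpha)}\,\|g^\gamma\|_2.
\]
\end{lemma}
Proof)
Write \(H_m:=\bar{h}^\gamma_m\), and for \(0\leq m,n\leq N\) define the event
\[
W_{m,n}:=\{|H_m-E'_nH_m|>L\}.
\]
First we show that
\begin{equation}\label{eqRare}
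\Pr\Big(\bigcup_{n\geq j}W_{m,n}\;\Big|\;\G_j\Big)\leq\frac1L\quad\text{for all }m\text{ and }j.
\end{equation}
Let \(\eta_n:=\frac12E_m(\gamma_{m,n}+\gamma_{m+1,n})\). Then \(\eta_n\geq0\) and \(\sum_n\eta_n\leq1\).
Since the filtrations commute, \(H_m=\sum_nE'_n\eta_n\).
Let \(G:=\sum_{n\geq j}E'_n\eta_n\). Then \(G\geq0\), \(E'_NG=G\), \(E'_jG\leq1\), and \(H_m-G\) is \(\G_j\)-measurable.
Thus for \(n\geq j\),
\[
|H_m-E'_nH_m|=|E'_NG-E'_nG|\leq\max_{j\leq i\leq N}E'_iG.
\]
Doob's maximal inequality, applied conditionally on \(\G_j\), gives (\ref{eqRare}).

Next we split \(\alpha\). Fix a sample point and an index \(n\).
Partition \(\{0,\ldots,N+1\}\) into intervals by putting \(m\) and \(m+1\) in the same interval exactly when the point belongs to \(W_{m,n}\).
Let \(\zeta_{m,n}\) be the minimum of \(\alpha_{i,n}\) over the interval that contains \(m\), and let \(\xi:=\alpha-\zeta\).
Both \(\zeta\) and \(\xi\) are arrays, and they have the following properties.\\
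(a) \(V(\zeta)\leq V(\alpha)\), because the values of \(\zeta_{\cdot,n}\) on successive intervals form a subsequence of \(\alpha_{\cdot,n}\).
Hence \(V(\xi)\leq2V(\alpha)\).\\
(b) \(\zeta_{m,n}=\zeta_{m+1,n}\) on \(W_{m,n}\).\\
(c) For \(1\leq m\leq N\), \(\xi_{m,n}=0\) outside \(W_{m-1,n}\cup W_{m,n}\), because there \(\{m\}\) is one of the intervals.

By (c), (\ref{eqRare}), and \(\sum_n\xi_{m,n}\leq1\), we have \(E'_j\sum_{n\geq j}\xi_{m,n}\leq2/L\).
Lemma~\ref{lemSpread} gives an array \(\beta\) with \(h^\beta=h^\xi\), \(|\beta|\leq16/L\), and \(V(\beta)\leq32V(\alpha)\).
Then \(B(\alpha,\gamma)-B(\beta,\gamma)=B(\zeta,\gamma)\).

Set \(u_m:=\sum_n\zeta_{m,n}\). Then \(0\leq u_m\leq1\) and \(V(u)\leq V(\alpha)\). By (\ref{eqB}),
\[
B(\zeta,\gamma)=[u,h^\gamma]+\sum_{m,n}\langle\zeta_{m,n}-\zeta_{m+1,n},\,E'_nH_m-H_m\rangle.
\]
By (a) and (b), the last sum is at most \(LV(\alpha)\) in absolute value.
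We bound \([u,h^\gamma]\) by (\ref{eqScalar}) and obtain the lemma.
\qed

\begin{prop}\label{propBilinear}
For every array \(\alpha\), \(\|g^\alpha\|_2^2\leq2^{20}|\alpha|V(\alpha)\).
\end{prop}
Proof)
Let \(K\) be the least constant such that
\[
|B(\alpha,\gamma)|\leq K(V(\alpha)+V(\gamma))\quad\text{whenever }|\alpha|\leq1\text{ and }|\gamma|\leq1.
\]
If \(|\gamma|\leq 1\) then \(0\leq\bar{h}^\gamma_m\leq N+1\). Thus \(K\leq N+1\) by (\ref{eqB}), and in particular \(K\) is finite.
By scaling and (\ref{eqParts}), all arrays satisfy
\begin{align}
&|B(\alpha,\gamma)|\leq K\max(|\alpha|,|\gamma|)\,(V(\alpha)+V(\gamma)),\label{eqHomB}\\
&\|g^\alpha\|_2^2=2B(\alpha,\alpha)\leq4K|\alpha|V(\alpha).\label{eqHomG}
\end{align}
It remains to prove \(K\leq2^{18}\).

Let \(|\alpha|\leq1\), \(|\gamma|\leq1\), \(v:=V(\alpha)+V(\gamma)\), and \(L:=2^{16}\).
By (\ref{eqHomG}), \(\|g^\gamma\|_2^2\leq4Kv\).
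Lemma~\ref{lemReduce} gives an array \(\beta\) with \(|\beta|\leq2^{-12}\), \(V(\beta)\leq32v\), and
\begin{equation}\label{eqStep1}
|B(\alpha,\gamma)-B(\beta,\gamma)|\leq(L+3\sqrt{K})v.
\end{equation}
By (\ref{eqHomG}), \(\|g^\beta\|_2^2\leq Kv/32\). We exchange the two arguments of \(B\) by (\ref{eqParts}):
\begin{equation}\label{eqStep2}
|B(\beta,\gamma)+B(\gamma,\beta)|\leq\|g^\beta\|_2\|g^\gamma\|_2\leq\frac{Kv}{\sqrt8}\leq\frac{23}{64}Kv.
\end{equation}
Now apply Lemma~\ref{lemReduce} to the pair \((\gamma,\beta)\).
We obtain an array \(\delta\) with \(|\delta|\leq2^{-12}\), \(V(\delta)\leq32v\), and
\begin{equation}\label{eqStep3}
|B(\gamma,\beta)-B(\delta,\beta)|\leq(L+32+\sqrt{K})v.
\end{equation}
Both \(\delta\) and \(\beta\) are small, so (\ref{eqHomB}) gives
\begin{equation}\label{eqStep4}
|B(\delta,\beta)|\leq K\cdot2^{-12}\cdot64v=\frac1{64}Kv.
\end{equation}
The sum of the bounds (\ref{eqStep1})--(\ref{eqStep4}) is a bound for \(|B(\alpha,\gamma)|\). By the minimality of \(K\),
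\[
K\leq2^{17}+32+4\sqrt{K}+\frac38K.
\]
Since \(K\) is finite, this implies \(K\leq2^{18}\).
\qed

\medskip\noindent
Proof of Theorem~\ref{thJump})
By symmetry and (\ref{eqChain}), it is enough to bound \(J^1_\eps\).
By monotone convergence, we may restrict the indices to \(0\leq m,n\leq N\). Write \(J\) for the restricted number \(J^1_\eps(M)\), so that \(J\leq N\).

At each point choose \(m_1<m_1'\leq\cdots\leq m_J<m_J'\) and \(n_1,\ldots,n_J\) such that the numbers
\(d_i:=M_{m_i',n_i}-M_{m_i,n_i}\) satisfy \(|d_i|>\eps\).
There are finitely many possible choices, and we take the first one in a fixed order, so the choice is measurable.
Set \(\alpha^+_{m,n}:=1\) if \(m_i<m\leq m_i'\), \(n=n_i\), and \(d_i>0\) for some \(i\), and \(\alpha^+_{m,n}:=0\) otherwise.
Define \(\alpha^-\) in the same way with \(d_i<0\).
The intervals \((m_i,m_i']\) are disjoint, so \(|\alpha^\pm|\leq1\). Moreover \(V(\alpha^+)+V(\alpha^-)\leq2\Eb J\).
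By Proposition~\ref{propBilinear},
\begin{align*}
\eps\,\Eb J&\leq\sum_{m=1}^N\sum_{n=0}^N\langle\alpha^+_{m,n}-\alpha^-_{m,n},\,E'_n(E_m-E_{m-1})f\rangle
=\langle g^{\alpha^+}-g^{\alpha^-},f\rangle\\
&\leq2^{10}\Big(\sqrt{V(\alpha^+)}+\sqrt{V(\alpha^-)}\Big)\|f\|_2\leq2^{11}\sqrt{\Eb J}\,\|f\|_2.
\end{align*}
Hence \(\eps^2\,\Eb J\leq2^{22}\|f\|_2^2\).
\qed

\begin{remark}
As for one filtration, the jump inequality bounds the \(r\)-variation for \(r>2\).
Let \(\mathrm{Var}_r:=\sup(\sum_i|M_{p_{i+1}}-M_{p_i}|^r)^{1/r}\), where the supremum is taken at each point over all increasing paths.
On the event \(\sup_{m,n}|M_{m,n}|\leq t\), we have \(\mathrm{Var}_r^r\leq\sum_{j\geq0}(2^{1-j}t)^rJ_{2^{-j}t}(M)\).
By Theorem~\ref{thJump}, this sum has mean at most \(C_rt^{r-2}\|f\|_2^2\).
Together with (\ref{eqCairoli}) below, this gives \(\Pr(\mathrm{Var}_r>t)\leq (C_r+16)t^{-2}\|f\|_2^2\).
\end{remark}

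\subsection{Conditioning on random parameters}\label{subsecRandom}
Applying Doob's inequality twice to \(\sup_{m,n}|E_mE'_nf|\leq\sup_mE_m\sup_n|E'_nf|\) gives Cairoli's inequality \cite{cairoli},
\begin{equation}\label{eqCairoli}
\Big\|\sup_{m,n}|E_mE'_nf|\Big\|_q\leq\Big(\frac{q}{q-1}\Big)^2\|f\|_q\quad\text{for }1<q<\infty.
\end{equation}
The following theorem is the strong differentiation theorem for dyadic rectangles at individual ML-random points.
\begin{theorem}\label{thDiff}
Let \(Q=Q_Y\times Q_Z\) be a product of computable probability measures.
Let \(\nu\) be a computable finite measure on \(Y\times Z\) with a density in \(L^p(Q)\) for some \(p>1\).
For \((y^\infty,z^\infty)\in\R^Q\), set \(M_{m,n}:=\nu(y^m,z^n)/Q(y^m,z^n)\). Then\\
1.~\(J^1_\eps(M)\) and \(J^2_\eps(M)\) are finite for all \(\eps>0\).\\
2.~\(M_{\infty,n}:=\lim_mM_{m,n}\) exists uniformly in \(n\), \(M_{m,\infty}:=\lim_nM_{m,n}\) exists uniformly in \(m\), and
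the following limits exist, are finite, and satisfy
\[
\lim_{\min(m,n)\to\infty}M_{m,n}=\lim_nM_{\infty,n}=\lim_mM_{m,\infty}.
\]
\end{theorem}
Proof)
An ML-random point lies in no rectangle of measure zero, so \(M\) is well defined.
Let \(f\) be the density. Then \(M_{m,n}=E_mE'_nf\) almost surely, for the commuting filtrations described before Theorem~\ref{thJump}.

We may assume that \(p<\infty\). Fix a rational \(\eps>0\) and \(q\in(1,p)\).
For \(R>0\), let \(f':=f1_{\{f\leq R\}}\) and \(f'':=f-f'\), and let \(M'\) and \(M''\) be their martingales.
Then \(\|f'\|_2\leq R\) and \(\|f''\|_q^q\leq R^{q-p}\|f\|_p^p\).
If \(\sup|M''_{m,n}|\leq\eps/4\), then \(J^1_\eps(M)\leq J^1_{\eps/2}(M')\).
By Theorem~\ref{thJump} and (\ref{eqCairoli}),
\[
Q(J^1_\eps(M)\geq k)\leq C(R^2/k+R^{q-p}),
\]
where \(C\) does not depend on \(k\) or \(R\).
With \(R:=k^{1/4}\), the right-hand side is at most \(2Ck^{-\theta}\) for some \(\theta>0\).

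The inequality \(J^1_\eps(M)\geq k\) is witnessed by finitely many strict inequalities between computable reals, on a rectangle of positive measure.
Let \(U_k\) be the union of the witnessing rectangles.
These sets are uniformly effectively open, and \(Q(U_k)\leq2Ck^{-\theta}\).
For a large integer \(c\), the sets \(U_{2^{c(j+1)}}\), \(j\geq 0\), form a test.
Hence \(J^1_\eps(M)<\infty\) on \(\R^Q\). The proof for \(J^2_\eps\) is the same, and we have part 1.

If \(m\mapsto(M_{m,n})_n\) were not uniformly Cauchy, then \(J^1_\eps(M)\) would be infinite for some \(\eps\).
Thus \(M_{m,n}\) converges as \(m\to\infty\), uniformly in \(n\).
Similarly, it converges as \(n\to\infty\), uniformly in \(m\).
The last assertion is the theorem on the interchange of uniform limits.
\qed

For dependent components we modify the measure in Theorem~3.10 of \cite{tak23}, which goes back to Bauwens \cite{bauwens,bst}.
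\begin{theorem}\label{thCounter}
There are a computable \(P\) on \(X\times Y\times Z\) and \((y^\infty,z^\infty)\in\R^{P_{YZ}}\) such that\\
\textnormal{(i)} the prior is of class \(L^1\),\\
\textnormal{(ii)} \(\lim_m\lim_nP(1\mid y^m,z^n)=1/2\), and\\
\textnormal{(iii)} \(P^{y^\infty}(1\mid z^n)=\lim_mP(1\mid y^m,z^n)\) for all \(n\), and this sequence diverges as \(n\to\infty\).
\end{theorem}
Proof)
Let \(U\) be the uniform measure, and regard elements of \(Z\) as binary expansions of reals in \([0,1]\).
Let \(a\in(0,1)\) be Chaitin's halting probability.
It is ML-random w.r.t.~\(U\) and is the limit of a computable sequence of dyadic rationals \(0=a_0<a_1<\cdots\).

Choose a fair bit \(b\) and an independent uniform point \(t\in Z\). The sample is \(b0^\infty\).
The first component of the parameter is \(1^i0^\infty\) if \(b=1\) and \(a_i\leq t<a_{i+1}\), and it is \(1^\infty\) if \(b=0\) or \(t\geq a\).
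The second component is \(t\). Let \(P\) be the joint distribution.
The first component starts with \(1^m\) exactly when \(b=0\) or \(t\geq a_m\). Hence \(P\) is computable.
The measure \(P_Y\) is concentrated on countably many atoms and \(P_Z=U\).
Thus the prior is absolutely continuous w.r.t.~\(P_Y\times U\), which gives (i).

Let \(y^\infty:=1^\infty\), and let \(z^\infty\) be the expansion of \(a\).
We have \(P_{YZ}(\{1^\infty\}\times A)\geq U(A)/2\) for all Borel sets \(A\).
The sections at \(1^\infty\) of a test w.r.t.~\(P_{YZ}\) therefore form, after a shift of the index, a test w.r.t.~\(U\).
Hence \((y^\infty,z^\infty)\in\R^{P_{YZ}}\).

By construction,
\[
P(1\mid y^m,z^n)=\frac{\rho_{m,n}}{1+\rho_{m,n}},\quad\text{where }\rho_{m,n}:=2^nU(\Delta(z^n)\cap[a_m,1]).
\]
Since \(a_m<a\), for fixed \(m\) we have \(\rho_{m,n}=1\) for all large \(n\). This gives (ii).
Since \(P^{y^\infty}_Z(z^n)\geq2^{-n-1}\), we can pass to the limit in the quotient and obtain the equality in (iii).
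For fixed \(n\), \(\lim_m\rho_{m,n}\) is one minus the fractional part of \(2^na\).
Both \(00\) and \(11\) occur infinitely often in \(z^\infty\).
Thus this limit is infinitely often above \(3/4\) and infinitely often below \(1/4\), and we have (iii).
\qed

\medskip\noindent
Proof of Theorem~\ref{thMain})
Let \(Q=Q_Y\times Q_Z\) be a product of computable measures w.r.t.~which the prior has a density \(f\in L^p(Q)\), \(p>1\).
Let \((y^\infty,z^\infty)\in\R^{P_{YZ}}\).
By H\"{o}lder's inequality, \(P_{YZ}(A)\leq\|f\|_pQ(A)^{1-1/p}\).
So every test w.r.t.~\(Q\) has a computable subsequence that is a test w.r.t.~\(P_{YZ}\), and \((y^\infty,z^\infty)\in\R^Q\). Set
\[
M^x_{m,n}:=\frac{P(x,y^m,z^n)}{Q(y^m,z^n)}\quad\text{and}\quad D_{m,n}:=\frac{P_{YZ}(y^m,z^n)}{Q(y^m,z^n)}.
\]
The measure \(P(\Delta(x)\times\cdot)\) is computable and has a density \(f_x\leq f\).
Therefore Theorem~\ref{thDiff} applies to \(M^x\) and to \(D\). Denote their double limits by \(M^x_*\) and \(D_*\).

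We show that \(D_*>0\).
Let \(U_k\) be the union of the squares \(\Delta(y)\times\Delta(z)\), \(|y|=|z|\), with \(P_{YZ}(y,z)<2^{-k}Q(y,z)\).
The maximal such squares are disjoint, so \(P_{YZ}(U_k)\leq2^{-k}\).
Thus \((U_k)\) is a test, and \(\inf_nD_{n,n}>0\).\\
Proof of part 1. We have \(P(x\mid y^m,z^n)=M^x_{m,n}/D_{m,n}\to M^x_*/D_*\). Taking \(m=n\), we see that the limit is \(P(x\mid y^\infty,z^\infty)\).\\
Proof of part 2. Since \(D_{\infty,n}\to D_*\), we have \(D_{\infty,n}>0\) for all large \(n\).
The number \(D_{\infty,n}Q_Z(z^n)=\lim_mP_{YZ}(y^m,z^n)/Q_Y(y^m)\) is nonincreasing in \(n\), so \(D_{\infty,n}>0\) for all \(n\geq0\). Hence
\[
P^{y^\infty}_Z(z^n)=\frac{D_{\infty,n}Q_Z(z^n)}{D_{\infty,0}}>0\quad\text{and}\quad
P^{y^\infty}(x\mid z^n)=\frac{M^x_{\infty,n}}{D_{\infty,n}}\to\frac{M^x_*}{D_*}.
\]
The other order follows by symmetry.\\
Proof of part 3. Take \(Q:=P_{YZ}\). Then \(M=M^x\), \(0\leq f_x\leq1\), and \(\|f_x\|_2^2\leq P_X(x)\).
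The claims follow from Theorem~\ref{thDiff}, (\ref{eqChain}), and Theorem~\ref{thJump}.\\
Proof of part 4. Take the model of Theorem~\ref{thCounter} and \(x=1\).
By statement (iii) of that theorem, the limit in (\ref{eqIterated}) does not exist.
If the limit in (\ref{eqDouble}) existed, then \(\lim_n\lim_mP(1\mid y^m,z^n)\) would exist, contrary to the same statement.
\qed

\section{Discussions}\label{secDiscuss}
We turn to the role of non-computable conditional distributions, an application to ergodic averages, and open questions.

\subsection{Iterated conditioning and computability}
Suppose that a Bayes model is built from a uniformly computable parametric model and a computable prior, as in \cite{vv} and Section~4.1 of \cite{tak23}.
Then the probability of \(\Delta(x)\) is a continuous function of the parameter, and (\ref{eqDouble}) follows from continuity.
For a general computable Bayes model there is no such continuity, and the density \(f_x\) need not be a computable element of \(L^1\).
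For this reason the effective differentiation theorem for \(L^1\)-computable functions \cite{prs} does not apply, even along squares.
Effective convergence of conditional expectations along a single filtration is studied in \cite{hwz}.

For independent components, van Lambalgen's theorem says that \((y^\infty,z^\infty)\) is ML-random if and only if
\(y^\infty\) is ML-random and \(z^\infty\) is ML-random with oracle \(y^\infty\), see \cite{bst}.
The intermediate model \(P^{y^\infty}\) is computable from the Turing jump of \(y^\infty\).
A relativization of Theorem~\ref{thTak} would therefore give the existence of the limit in (\ref{eqIterated})
only for those \(z^\infty\) that are random relative to this jump.
Theorem~\ref{thMain} shows that randomness relative to \(y^\infty\) is enough.

\subsection{Ergodic averages over rectangles}
Let \(T_1\) and \(T_2\) be commuting measure-preserving transformations of a probability space, and set
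\[
A_{m,n}f:=\frac1{mn}\sum_{i=0}^{m-1}\sum_{j=0}^{n-1}f\circ T_1^iT_2^j\quad\text{for }m,n\geq1.
\]
Dunford \cite{dunford} and Zygmund \cite{zygmund} proved the almost sure convergence of averages of this kind for \(f\in L^p\), \(p>1\).
Part 1 of the next theorem bounds their jumps, and part 2 extends V'yugin's theorem \cite{vyugin} to rectangles. Ergodicity is not assumed.
\begin{theorem}\label{thErgodic}\hfill\\
1.~There is an absolute constant \(C\) such that for all real \(f\in L^2\) and \(\eps>0\),
each of \(J^1_\eps\), \(J^2_\eps\), and \(J_\eps\) for \((A_{m,n}f)\) has mean at most \(C\eps^{-2}\|f\|_2^2\).\\
2.~Assume that the space is \(\Omega\) with a computable measure, and that \(T_1,T_2\colon\Omega\to\Omega\) and \(f\colon\Omega\to\Rb\) are total and computable.
Then \(A_{m,n}f\) converges as \(\min(m,n)\to\infty\) at every ML-random point.
\end{theorem}
Proof)
We compare the averages with dyadic martingales, following the method of \cite{bourgain,jkrw}.
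The letter \(C\) denotes absolute constants.
The stationary field \((f\circ T_1^iT_2^j)_{i,j\geq0}\) extends in distribution to a stationary field indexed by \(\Zb^2\).
So in part 1 we may assume that \(T_1\) and \(T_2\) are invertible.
It is enough to bound \(J^1_\eps\) for \(m,n<2^r\), uniformly in \(r\).
Let \(A_m\) and \(A'_n\) be the averaging operators of \(T_1\) and \(T_2\), so that \(A_{m,n}=A_mA'_n\).

First we construct the filtrations.
Adjoin to the space independent variables \(\omega,\omega'\), uniform on \(\{0,\ldots,2^r-1\}\).
Let \(\oplus\) be bitwise addition modulo 2. The maps
\[
\tau_c(s,\omega,\omega'):=(T_1^{(\omega\oplus c)-\omega}s,\ \omega\oplus c,\ \omega'),\qquad 0\leq c<2^r,
\]
preserve the measure and satisfy \(\tau_c\tau_{c'}=\tau_{c\oplus c'}\).
Hence \(E_k\varphi:=2^{-k}\sum_{c<2^k}\varphi\circ\tau_c\) is a conditional expectation, and its \(\sigma\)-algebra decreases with \(k\).
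Define \(E'_l\) in the same way from \(T_2\) and \(\omega'\). Then \(E_k\) and \(E'_l\) commute.
If \(\varphi\) does not depend on \(\omega\), then \(E_k\varphi=(A_{2^k}\varphi)\circ T_1^{-\omega_k}\), where \(\omega_k:=\omega\bmod2^k\).

Let \(I_k:=\{2^k,\ldots,2^{k+1}-1\}\). For \(m\in I_k\) and \(n\in I_l\), set \(D_m:=A_m-E_k\) and \(D'_n:=A'_n-E'_l\). Then
\begin{equation}\label{eqThree}
A_{m,n}f=E_kE'_lf+E_kD'_nf+A'_nD_mf.
\end{equation}
The number \(J^1_\eps\) of the sum is at most the sum of the numbers \(J^1_{\eps/3}\) of the three terms.
Theorem~\ref{thJump}, with the order of the indices reversed, bounds the first term.

For the other terms we use a square function.
Let \(\Lc_k\) consist of the following linear maps on sequences \(v=(v_m)\) in a normed space:
\(v\mapsto v_{2^k}\), and \(v\mapsto2^{j/4}(v_{q+2^{k-j}}-v_q)\) for \(1\leq j\leq k\) and all multiples \(q\) of \(2^{k-j}\) with \(q,q+2^{k-j}\in I_k\).
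Let \(\Lc:=\bigcup_{k<r}\Lc_k\). We claim that for \(m_1<m_1'\leq m_2<m_2'\leq\cdots\),
\begin{equation}\label{eqSobolev}
\sup_m\|v_m\|^2+\sum_i\|v_{m_i'}-v_{m_i}\|^2\leq C\sum_{\Lambda\in\Lc}\|\Lambda v\|^2.
\end{equation}
An interval with both ends in \(I_k\) splits into dyadic intervals, at most two of each length.
By the Cauchy--Schwarz inequality with weights \(2^{-j/4}\), its squared increment is at most \(C\) times the sum of the corresponding \(\|\Lambda v\|^2\).
Non-overlapping intervals use different dyadic intervals.
The same argument gives \(\max_{m\in I_k}\|v_m\|^2\leq C\sum_{\Lambda\in\Lc_k}\|\Lambda v\|^2\).
Each \(I_k\) contains an end of at most two of the intervals \([m_i,m_i']\) whose ends lie in different blocks. This proves (\ref{eqSobolev}).

For fixed \(\omega\), the operator \(D_m\) acts on functions of the original space as a function of the unitary operator of \(T_1\). Its symbol is
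\[
d_m(\theta)=a_m(\theta)-e^{-\mathrm{i}\omega_k\theta}a_{2^k}(\theta),\quad\text{where }
a_m(\theta):=\frac1m\sum_{j<m}e^{\mathrm{i}j\theta}\text{ and }|\theta|\leq\pi.
\]
It vanishes at \(\theta=0\). For \(\theta\neq0\), let \(t:=2^k|\theta|\).
We have \(|a_m-1|\leq m|\theta|\), \(|a_m|\leq\pi/(m|\theta|)\), and \(a_{m+1}-a_m=(e^{\mathrm{i}m\theta}-a_m)/(m+1)\). Thus, within \(I_k\),
\[
|d_m|\leq C\min(t,t^{-1})\quad\text{and}\quad|d_{m+1}-d_m|\leq C2^{-k}\min(t,1).
\]
Therefore
\[
\sum_{\Lambda\in\Lc_k}|\Lambda d|^2\leq C\min(t,t^{-1})^2+C\sum_{j\geq1}2^{3j/2}\min\big(2^{-j}t,\,2^{-j},\,t^{-1}\big)^2\leq C\min(t^2,t^{-1/2}).
\]
The sum over \(k\) is bounded uniformly in \(\theta\). Write \(Df:=(D_mf)_m\) and \(D'f:=(D'_nf)_n\).
By the spectral theorem, and the same computation for \(T_2\),
\begin{equation}\label{eqSquare}
\sum_{\Lambda\in\Lc}\|\Lambda Df\|_2^2\leq C\|f\|_2^2\quad\text{and}\quad\sum_{\Lambda\in\Lc}\|\Lambda D'f\|_2^2\leq C\|f\|_2^2.
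\end{equation}

For the third term of (\ref{eqThree}), apply (\ref{eqSobolev}) to \(v_m:=(A'_nD_mf)_n\) with the supremum norm.
We obtain \(\eps^2J^1_{\eps/3}\leq C\sum_\Lambda\sup_n|A'_n\Lambda Df|^2\).
By the maximal ergodic inequality in \(L^2\) and (\ref{eqSquare}), the mean of this sum is at most \(C\|f\|_2^2\).

For the second term, let \(F:=(\Lambda D'f)_{\Lambda\in\Lc}\), a random vector in a Euclidean space. By (\ref{eqSobolev}),
\[
\sup_n|E_kD'_nf-E_{k'}D'_nf|\leq C|E_kF-E_{k'}F|.
\]
So it is enough to count the jumps of the one-parameter martingale \((E_kF)\), read in the order of decreasing \(k\).
For \(\eta>0\), stop it whenever it has moved by more than \(\eta/2\) since the previous stop.
Every interval with a jump larger than \(\eta\) contains a stop, and the stopped increments are orthogonal.
Hence the mean number of such jumps is at most \(4\eta^{-2}\Eb|F|^2\).
By (\ref{eqSquare}), we have part 1.

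Under the assumptions of part 2, the sets \(\{J^i_\eps\geq k\}\) are effectively open uniformly in \(k\), for each rational \(\eps\).
By part 1 their measure is \(O(1/k)\). We conclude as in the proof of Theorem~\ref{thDiff}.
\qed

\subsection{Open questions}
Our results are restricted to two components.
Lemma~\ref{lemSpread} and the estimate (\ref{eqRare}) use that the index \(n\) is linearly ordered,
and we do not know whether Theorem~\ref{thJump} holds for three commuting filtrations.
Theorem~\ref{thMain} settles the scale of \(L^p\) classes, but leaves open the priors with a density in \(L\log L\),
for which (\ref{eqDouble}) holds almost surely \cite{cairoli}.
Finally, we have shown that ML-randomness is sufficient for requirements (i) and (ii) when the components are independent.
We have not determined the weakest notion of randomness with this property.

\end{document}
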